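# A short convergence proof for the approximate subgradient algorithm in nonsmooth, nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem for the approximate subgradient algorithm of Bagirov and Ganjehlou. If the objective is locally Lipschitz, its initial level set is bounded and the discrete gradients satisfy those authors' approximation assumption, then all accumulation points of the outer iterates are Clarke stationary. The proof works directly with the linear inequalities that define the search directions. It needs no least-norm elements of convex hulls and no limit passage in the subdifferential. The semismoothness and quasidifferentiability hypotheses of the original statement are not used.

**Keywords** nonsmooth optimization, discrete gradient, Clarke subdifferential, linear inequalities.

**Mathematics Subject Classification** 65K05, 90C26, 90C56.

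## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We are concerned with the problem

$$\text{minimize } f(x) \text{ over } x\in\mathbb R^n. \tag{1}$$

Many descent methods for (1) collect exact or approximate subgradients and obtain a direction from the least-norm element of their convex hull. Examples are Wolfe's method for convex functions [11], the discrete gradient and quasisecant methods [3, 4] and the more recent methods of [6, 8, 10]. Kiwiel [9] proved convergence of a generalization of the discrete gradient method without assuming compact level sets.

The approximate subgradient algorithm of Bagirov and Ganjehlou [2] allows more freedom, since its direction may be any unit solution of a system of linear inequalities. Their convergence proof nevertheless returns to least-norm elements. It converts the unsolvability of the system into a norm estimate on a convex hull, and then carries that estimate to the limit.

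We show that this conversion can be omitted. Under the approximation assumption of [2], near a nonstationary point one fixed direction solves all the systems formed at late stages. Hence no late stage can end there. Termination of the search for a direction also becomes shorter, because one subtraction shows that the computed discrete gradients stay a fixed distance apart. We obtain the whole of [2, Theorem 1] for the unchanged algorithm, including the finiteness of its inner loops, without using any proposition of [2].

Some of the ideas are borrowed. The sufficient decrease argument and the use of compactness to stop the direction search come from [2], and the latter is in the spirit of Kelley's analysis of cutting planes [7]. Examining Clarke's derivative one direction at a time, at a limit of unsuccessful iterates, is familiar from the work of Audet and Dennis [1] on pattern search.

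Sections 2 and 3 contain the definitions and the approximation assumption. Section 4 treats the direction search and Section 5 proves the theorem. The proof is compared with earlier ones in Section 6, and Section 7 gives conclusions.

## 2 Preliminaries

We write $S$ for the Euclidean unit sphere of $\mathbb R^n$, and $B_r(x)$ and $\bar B_r(x)$ for the open and closed balls with centre $x$ and radius $r$.

Following Clarke [5, Section 2.1], the generalized directional derivative and the subdifferential of $f$ are

$$f^0(x,g)=\limsup_{y\to x,\ t\downarrow 0}\frac{f(y+tg)-f(y)}{t},$$

$$\partial f(x)=\{u\in\mathbb R^n:\ \langle u,g\rangle\le f^0(x,g)\ \text{ for all } g\in S\}. \tag{2}$$

Unit vectors suffice in (2) because $f^0(x,\cdot)$ is positively homogeneous. In [2] the same set is described as the convex hull of the limits of gradients at points tending to $x$. The equivalence of the two descriptions is [5, Theorem 2.5.1]. A point $x$ is *stationary* if $0\in\partial f(x)$.

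## 3 Discrete gradients

Fix $\alpha\in(0,1]$, and let $b^1,\dots,b^n$ be the standard basis of $\mathbb R^n$. Let $P$ be the set of functions $z:(0,\infty)\to(0,\infty)$ with $z(t)/t\to0$ as $t\downarrow0$. The following definition and assumption are those of [2].

**Definition 1** Let $x\in\mathbb R^n$, $g\in S$, $e\in\{-1,1\}^n$, $z\in P$ and $\lambda>0$. Choose an index $i$ that maximizes $|g_i|$, and put

$$y^0=x+\lambda g,\qquad y^j=y^{j-1}+z(\lambda)\alpha^je_jb^j,\quad j=1,\dots,n.$$

The *discrete gradient* $\Gamma=\Gamma(x,g,e,z,\lambda)$ has the coordinates

$$\Gamma_j=\frac{f(y^j)-f(y^{j-1})}{z(\lambda)\alpha^je_j},\qquad j\ne i,$$

and its remaining coordinate $\Gamma_i$ is determined by the equation

$$f(x+\lambda g)-f(x)=\lambda\langle\Gamma,g\rangle. \tag{3}$$

Let $D_0(x,\lambda)$ be the closed convex hull of these vectors as $g$, $e$ and $z$ vary. All we shall use about this set is that it contains them.

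**Assumption 1** *For each $x\in\mathbb R^n$ and $\varepsilon>0$ there are $\rho>0$ and $\bar\lambda>0$ such that*

$$D_0(y,\lambda)\subset\bigcup_{w\in\bar B_\varepsilon(x)}\partial f(w)+B_\varepsilon(0)\qquad\text{whenever } y\in B_\rho(x),\ 0<\lambda<\bar\lambda. \tag{4}$$

## 4 Termination of the search for descent directions

The search of [2] takes a point $x$ and parameters $z\in P$, $\lambda>0$, $\delta>0$ and $c\in(0,1)$.

**Algorithm 1** Search for a descent direction.

*Step 1.* Pick $g^1\in S$ and $e\in\{-1,1\}^n$, and put $l=1$.

*Step 2.* Compute $v^l=\Gamma(x,g^l,e,z,\lambda)$.

*Step 3.* Stop if there is no solution $g$ of

$$\langle v^j,g\rangle\le-\delta,\quad j=1,\dots,l,\qquad g\in S. \tag{5}$$

If there are solutions, let $g^{l+1}$ be any one of them.

*Step 4.* Stop and return $g=g^{l+1}$ if it satisfies

$$f(x+\lambda g)-f(x)\le-c\delta\lambda. \tag{6}$$

If it does not, increase $l$ by one and return to Step 2.

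**Proposition 1** *If $f$ is locally Lipschitz, then Algorithm 1 stops after finitely many steps.*

*Proof:* Suppose that it does not, and let $j<l$. The direction $g^l$ solves a system containing $v^j$, so $\langle v^j,g^l\rangle\le-\delta$. It also fails the test (6), so (3) gives $\langle v^l,g^l\rangle>-c\delta$. Hence

$$\|v^l-v^j\|\ \ge\ \langle v^l-v^j,g^l\rangle\ >\ (1-c)\delta, \tag{7}$$

and $\{v^l\}$ has no convergent subsequence.

But this sequence is bounded. All the points in Definition 1 lie in $\bar B_{\lambda+nz(\lambda)}(x)$, where $f$ has some Lipschitz constant $L$. Thus $|\Gamma_j|\le L$ for $j\ne i$, and then (3) gives $|\Gamma_ig_i|\le nL$, where $|g_i|\ge n^{-1/2}$. This contradicts the Bolzano–Weierstrass theorem. $\square$

## 5 Convergence of the approximate subgradient method

The method of [2] uses a starting point $x^0$, constants $0<c_2\le c_1<1$, functions $z_k\in P$ and positive sequences $\lambda_k\to0$ and $\delta_k\to0$. We call each pass through its outer loop a *stage*.

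**Algorithm 2** Stage $k$ of the method, for $k=0,1,2,\dots$

*Step 1.* Put $x=x^k$.

*Step 2.* Run Algorithm 1 at $x$ with $(z,\lambda,\delta,c)=(z_k,\lambda_k,\delta_k,c_1)$. If it stops because (5) has no solution, put $x^{k+1}=x$ and end the stage.

*Step 3.* If it returns a direction $g$, take the largest $\sigma\ge0$ with

$$f(x+\sigma g)-f(x)\le-c_2\sigma\delta_k. \tag{8}$$

Replace $x$ by $x+\sigma g$ and return to Step 2.

Put $M(x^0)=\{x\in\mathbb R^n:f(x)\le f(x^0)\}$.

**Theorem 1** *Let $f$ be locally Lipschitz, let Assumption 1 hold and let $M(x^0)$ be bounded. Then each stage of Algorithm 2 ends after finitely many steps, the sequence $\{x^k\}$ lies in $M(x^0)$, and all its accumulation points are stationary.*

*Proof:* By (8) the method never leaves the compact set $M(x^0)$. The numbers $\sigma\ge0$ satisfying (8) therefore form a compact set, which contains $\lambda_k$ by (6) and $c_2\le c_1$. So Step 3 is well defined and lowers $f$ by at least $c_2\lambda_k\delta_k$. Since $f$ is bounded below on $M(x^0)$, stage $k$ performs Step 3 only finitely often. By Proposition 1, the stage ends.

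Now let $x^*$ be a nonstationary point. By (2) there is $g\in S$ with $f^0(x^*,g)<0$. By the definition of the upper limit, for a sufficiently small $\varepsilon>0$,

$$\frac{f(y+tg)-f(y)}{t}\le-2\varepsilon\qquad\text{for all } y\in B_{2\varepsilon}(x^*),\ 0<t<\varepsilon.$$

Consequently $\langle u,g\rangle\le f^0(w,g)\le-2\varepsilon$ for all $w\in\bar B_\varepsilon(x^*)$ and $u\in\partial f(w)$. Take $\rho$ and $\bar\lambda$ from Assumption 1 for $x^*$ and this $\varepsilon$. Since $\|g\|=1$, (4) gives

$$\langle v,g\rangle\le-\varepsilon\qquad\text{for all } v\in D_0(y,\lambda),\ y\in B_\rho(x^*),\ 0<\lambda<\bar\lambda. \tag{9}$$

For all large $k$ we have $\lambda_k<\bar\lambda$ and $\delta_k\le\varepsilon$. By (9), $g$ then solves every system (5) that stage $k$ can form at a point of $B_\rho(x^*)$. But stage $k$ ends at $x^{k+1}$ with a system that has no solution. Hence $x^{k+1}\notin B_\rho(x^*)$ for all large $k$, and $x^*$ is not an accumulation point. $\square$

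**Remark 1** Theorem 1 of [2] has the hypotheses above and one more. It requires $f$ to belong to the class $\mathcal F$ of semismooth quasidifferentiable functions whose subdifferentials and superdifferentials are polytopes. It is therefore contained in the theorem just proved. Moreover, we used (4) only around nonstationary points and only for discrete gradients that the method computes. The proof is thus unchanged if $D_0$ is formed with sufficiently small $z$ only, including the $z_k$ used by the method, as suggested in [2, Remark 2].

**Remark 2** Assumption 1 is a real restriction, here as in [2], and it does not follow from $f\in\mathcal F$. Take $f(x)=|x_1|+x_2$, $y=(-\lambda/4,0)$, $g=(3/5,4/5)$ and $z(\lambda)<\lambda/4$. The discrete gradient at $y$ is $(1,3/8)$, whereas every subgradient of $f$ has second coordinate $1$. So the assumption fails at the origin.

**Remark 3** The proof allows any step $\sigma\ge\lambda_k$ that satisfies (8), such as the one in [2, Remark 8]. With such steps, a stage that never ends drives $f$ to $-\infty$. The stationarity argument does not involve $M(x^0)$. So if boundedness is dropped and the other hypotheses are kept, then either the values of $f$ tend to $-\infty$, or all stages end and all accumulation points of $\{x^k\}$ are stationary. This form of the conclusion is due to Kiwiel [9] for the discrete gradient and secant methods.

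## 6 Comparison with earlier proofs

The only earlier proof known to us for this algorithm is the one in [2]. Table 1 shows what has become of each of its parts.

**Table 1** Components of the two proofs

| Task | Proof in [2] | Present proof |
|---|---|---|
| Bounding discrete gradients | Proposition 1, with the proof cited from other papers | A rough bound, proved in place |
| Stopping the direction search | Proposition 5, which separates the directions by a second argument by contradiction involving the norm bound | Inequality (7) |
| Relating (5) to a least-norm element | Propositions 3 and 4, using the optimality condition for projection onto a convex hull | Not needed |
| Ending a stage | Sufficient decrease, with an appeal to Propositions 3 and 4 | Sufficient decrease alone |
| Stationarity | Least-norm estimates along a subsequence, then $\varepsilon\to0$ and upper semicontinuity of $\partial f$ | One direction and one $\varepsilon$, obtained from the definitions |

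For methods that use the least-norm direction, termination is usually proved by showing that each failed trial reduces the least norm by a fixed factor. See, for instance, [6, Theorem 3.10] and [10, Theorem 4.2]. That argument requires expanding a squared norm, optimizing a parameter and iterating the resulting estimate.

It also does not apply to Algorithm 1. Take $f(x)=-5x_1+5\max\{0,x_2\}$, $x=0$, $\delta=3$ and $g^1=(0,-1)$, so that $v^1=(-5,0)$. The direction $g^2=(3/5,4/5)$ solves (5), fails (6) and produces $v^2=(-5,5)$. The least norm on the convex hull is $5$ both before and after $v^2$ is added. Inequality (7) holds for every choice of solution, although it does not give the geometric rate available for least-norm directions.

Our comparison with [9], which concerns related methods, is limited to its stated result. We have not examined its proof.

## 7 Conclusions

For a locally Lipschitz function with a bounded initial level set, and under Assumption 1, the convergence theorem for the approximate subgradient algorithm follows from three facts. The discrete gradients within one search are bounded and uniformly separated, so the search stops. Each step within a stage lowers the objective by at least a fixed amount, so the stage ends. Near a nonstationary point the systems of all late stages share a solution, so the outer iterates cannot accumulate there. Only the third fact uses Assumption 1, and only through inequality (9).
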